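# An Exact Equilibrium Analysis of Policy Gradient for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the diffusion approximation of softmax policy gradient for $k$-armed bandits with equal variances satisfies detailed balance. With learning rate $\eta$ and an entropy bonus of weight $\lambda$, the logits converge in law to an explicit mixture of Gaussians, and the total variation distance at time $t$ is $\exp(-(1-1/k+o(1))(\lambda/\eta)\log(t)^2)$. The limiting mean policy is exactly a mixture of the Gibbs policies at temperatures $\lambda$ and $\lambda/2$. The same family of equilibria is exact in discrete time for two-sample REINFORCE with a leave-one-out baseline.

## 1 Introduction

Lattimore (2026a) modelled policy gradient on a Gaussian bandit by a diffusion and showed that noise can make it commit to a random member of a group of nearly tied arms. That diffusion has an unusual feature: the matrix multiplying the mean rewards in its drift is also the covariance of its noise. In physics such a relation suggests thermal equilibrium, so we ask whether the diffusion is reversible, and with respect to which measure.

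It is reversible for every number of arms and every learning rate, and the measure is explicit. This remains true after adding an entropy bonus, the usual remedy for premature commitment. The measure is then finite, so the long-run behaviour of this non-convex stochastic gradient method can be computed exactly.

**Basic notation.** Write $\mathbf 1$ for the all-ones vector, $e_a$ for the $a$th coordinate vector and $\|\cdot\|$ for the Euclidean norm. Let $\Theta=\{\theta\in\mathbb R^k:\langle\mathbf 1,\theta\rangle=0\}$, with orthogonal projection $\Pi$. Gradients and densities are taken on $\Theta$ unless stated otherwise. Shannon entropy is $H$, and $N$ is a standard Gaussian vector in $\mathbb R^k$, independent of everything else.

**Bandit notation.** There are $k\ge2$ arms with unit-variance Gaussian rewards and means $\mu\in\mathbb R^k$. Ties are allowed, and the gaps are $\Delta_a=\max_b\mu_b-\mu_a$. Define
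$$Z(\theta)=\sum_a e^{\theta_a},\qquad \pi(\theta)_a=\frac{e^{\theta_a}}{Z(\theta)},\qquad F(\theta)=\operatorname{diag}(\pi(\theta))-\pi(\theta)\pi(\theta)^\top.$$
In Algorithm 1, $(B_t)$ is a $k$-dimensional Brownian motion and the regret is $\operatorname{Reg}_n=\int_0^n\langle\pi_t,\Delta\rangle\,dt$. Taking $\lambda=0$ gives the diffusion of Lattimore (2026a). Algorithm 2 is REINFORCE with a leave-one-out baseline and groups of size two (Kool et al., 2019; Ahmadian et al., 2024).

```
args: learning rate η > 0, entropy weight λ ≥ 0
start from θ_0 = 0
for t ≥ 0, with π_t = π(θ_t):
  observe dX_t = diag(π_t) μ dt + diag(√π_t) dB_t
  update  dθ_t = η (Id − π_t 1ᵀ) dX_t − ηλ F(θ_t) θ_t dt
```
*Algorithm 1: Regularised policy gradient in continuous time.*

```
args: learning rate η > 0, entropy weight λ > 0
start from θ_1 = 0
for t = 1, 2, ..., with π_t = π(θ_t):
  draw A, A' independently from π_t; observe independent rewards Y, Y'
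  θ_{t+1} = θ_t + (η/2) (Y − Y' − λ log(π_{t,A} / π_{t,A'})) (e_A − e_{A'})
```
*Algorithm 2: Regularised two-sample policy gradient in discrete time.*

For $\lambda>0$ we use the abbreviations
$$q=q_\lambda=\pi(\mu/\lambda),\qquad h=\Pi\mu/\lambda,\qquad s=\frac{\eta}{2\lambda},\qquad \chi=\|q\|^2,\qquad D=1+(e^s-1)\chi.$$
The Gibbs policy $q=\pi(h)$ is the optimum of the regularised problem. Its collision entropy is $\log(1/\chi)$ and its smallest coordinate is $q_{\min}$.

**Contribution.** We determine the limiting law of Algorithm 1 for all $k$, $\mu$ and $\eta,\lambda>0$ (Theorem 3). In particular,
$$\lim_{t\to\infty}\mathbb E[\pi_t]=\frac1D\,q_\lambda+\Big(1-\frac1D\Big)q_{\lambda/2}.$$
Noise therefore makes the average policy greedier, and as $\eta\to\infty$ it exactly halves the temperature. We also prove the following.

- In equilibrium the regularised value is within $\eta/2$ of optimal on average, whatever $k$, $\mu$ and $\lambda$ are. The constant is sharp (Proposition 5).
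- The policy collapses onto one arm when $\eta/(2\lambda)$ passes the collision entropy of $q$ (Theorem 6).
- Convergence to equilibrium is faster than any power of $t$ but is not exponential. We find its rate, including the leading constant (Theorem 8).
- After an adjustment of $s$, the equilibrium is exact for Algorithm 2 (Theorem 13). For the one-sample algorithm it holds in a scaling limit (Proposition 14).

**Related work.** Without regularisation, Baudry et al. (2025) and Lattimore (2026a,b) study which learning rates give logarithmic regret. Jia and Ouyang (2026) prove that the diffusion has logarithmic regret when $\eta<2\Delta_{\min}/k$, and that it converges for every $\eta$ when the means are distinct. Their Lyapunov argument uses the pairwise form of $F$, which is also our starting point.

With an entropy bonus and exact gradients, Mei et al. (2020) prove exponential convergence to $q$. With noise, Ding et al. (2021) use large batches and Lu et al. (2024) use a multi-stage schedule. Labbi et al. (2026) give explicit last-iterate bounds for a projected method, with constants that are exponential in the problem parameters for softmax policies. These results cover MDPs, but they control the noise rather than describe its effect. Cui et al. (2025) and Petrenko et al. (2026) study entropy collapse through the change in entropy over one update.

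Stationary laws of stochastic gradient descent are usually approximated for small steps (Mandt et al., 2017; Dieuleveut et al., 2020), and reversibility generally fails (Chaudhari and Soatto, 2018). Ziyin et al. (2023) obtain exact laws for diagonal linear networks. We know of no earlier exact equilibrium for softmax policy gradient with more than two arms.

## 2 Regularised policy gradient in continuous time

The regularised value is $v_\lambda(\theta)=\langle\pi(\theta),\mu\rangle+\lambda H(\pi(\theta))$, with gradient $F(\theta)(\mu-\lambda\theta)$. Algorithm 1 estimates the reward part of this gradient and computes the entropy part exactly. We often drop the argument $\theta$. Two identities will be useful:
$$(F\theta)_a=\pi_a(\log\pi_a+H(\pi)),\qquad F=\sum_{a<b}\pi_a\pi_b(e_a-e_b)(e_a-e_b)^\top.\tag{1}$$

**Elementary properties.** By the first identity, the coefficients of the SDE for $(\theta_t)$ are bounded. They are also smooth, so there is a unique global solution. It stays in $\Theta$ because $\langle\mathbf 1,d\theta_t\rangle=0$. The noise covariance is
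$$\eta^2(\mathrm{Id}-\pi\mathbf 1^\top)\operatorname{diag}(\pi)(\mathrm{Id}-\mathbf 1\pi^\top)=\eta^2F,$$
which is positive definite on $\Theta$. Let $\partial_{ab}$ be the derivative in direction $e_a-e_b$. By (1), the generator is
$$\mathcal Lf=\sum_{a<b}\pi_a\pi_b\Big[\eta\big(\mu_a-\mu_b-\lambda(\theta_a-\theta_b)\big)\partial_{ab}f+\frac{\eta^2}2\partial_{ab}^2f\Big].\tag{2}$$
We write $P_t$ for the semigroup and $p_t$ for the transition density. The standard facts (F1)–(F5) used below are stated in Appendix A.

**Lemma 1 (detailed balance).** *For $\lambda\ge0$ let*
$$m(\theta)=Z(\theta)^2\exp\Big(\frac{2\langle\mu,\theta\rangle-\lambda\|\theta\|^2}{\eta}\Big).$$
*Then $\mathcal Lf=\frac{\eta^2}{2m}\operatorname{div}(mF\nabla f)$ and $m(\theta)p_t(\theta,\theta')=m(\theta')p_t(\theta',\theta)$.*

*Proof.* We have $Z^2\pi_a\pi_b=e^{\theta_a+\theta_b}$, which is constant in direction $e_a-e_b$. Hence
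$$\partial_{ab}\log(m\pi_a\pi_b)=\frac2\eta\big(\mu_a-\mu_b-\lambda(\theta_a-\theta_b)\big).$$
So (2) reads $\mathcal Lf=\frac{\eta^2}{2m}\sum_{a<b}\partial_{ab}(m\pi_a\pi_b\,\partial_{ab}f)$, which is the first claim by (1). The second follows from (F1). ∎

**Remark 2.** Take $\lambda=0$ and $\theta=r\Pi e_a$, so that $\pi(\theta)$ commits to arm $a$ as $r\to\infty$. Lemma 1 gives, for every $t$,
$$\frac{p_t(0,\theta)}{p_t(\theta,0)}\ge\frac1{k^2}\exp\Big(\frac{2r}\eta\Big[\mu_a-\frac1k\sum_b\mu_b+\eta\Big(1-\frac1k\Big)\Big]\Big).$$
In this sense, committing to any arm that is at least average is exponentially easier than undoing the commitment. The second arm in the lower bound of Lattimore (2026a) is such an arm.

## 3 Equilibrium

From now on $\lambda>0$. Let $\gamma$ be the law of $h+\sqrt s\,\Pi N$. Completing the square shows that $m$ normalises to the probability measure
$$\rho(d\theta)\propto Z(\theta)^2\,\gamma(d\theta).$$
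It is stationary by Lemma 1, and Section 4 shows that the law of $\theta_t$ converges to it.

The two-armed case shows what to expect. With $z=\theta_1-\theta_2$, the density is proportional to
$$(e^z+2+e^{-z})\exp\Big(-\frac{(z-h_1+h_2)^2}{4s}\Big).$$
This is a mixture of three Gaussians, one for each unordered outcome of two draws from the policy. The same description holds for every $k$.

**Theorem 3.** *Let $\theta\sim\rho$ and $\pi=\pi(\theta)$. Given $\theta$, let $A$ and $A'$ be independent draws from $\pi$. Then:*

(a) *$\mathbb P(A=a,A'=b)=\mathbb E[\pi_a\pi_b]=q_aq_b\exp(s\mathbf 1_{a=b})/D$.*

(b) *Given $(A,A')$, the vector $\theta$ has the law of $h+\Pi\big(s(e_A+e_{A'})+\sqrt sN\big)$.*

*Proof.* The factor $Z^2$ cancels the denominators of $\pi_a\pi_b$, so the joint law of $(\theta,A,A')$ is proportional to $e^{\theta_a+\theta_b}\gamma(d\theta)$. For $u=e_a+e_b$, the measure $e^{\langle u,\theta\rangle}\gamma(d\theta)$ is the translate of $\gamma$ by $s\Pi u$, multiplied by
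$$\exp\big(\langle u,h\rangle+s\|\Pi u\|^2/2\big).$$
This gives (b). Since $\|\Pi u\|^2=2+2\cdot\mathbf 1_{a=b}-4/k$, the multiplier is proportional to $q_aq_b\exp(s\mathbf 1_{a=b})$. These numbers sum to $D$, which gives (a). ∎

**Corollary 4.** *In equilibrium, $\mathbb E[\pi]=\bar\pi:=q_\lambda/D+(1-1/D)q_{\lambda/2}$. For Algorithm 1,*
$$\mathbb E[\operatorname{Reg}_n]=n\langle\bar\pi,\Delta\rangle+O(1)\qquad\text{as }n\to\infty.$$
*Unless all arms are tied, $\langle\bar\pi,\Delta\rangle$ is strictly decreasing in $\eta$.*

*Proof.* Summing (a) over $b$ gives $\mathbb E[\pi_a]=(q_a+(e^s-1)q_a^2)/D$, and $(q_a^2/\chi)_a=q_{\lambda/2}$. The regret formula follows because the distance to equilibrium is integrable in time, by Theorem 8. Finally, $D$ increases with $\eta$. The map $\beta\mapsto\langle\pi(\beta\mu),\mu\rangle$ is strictly increasing for nonconstant $\mu$, because its derivative is a positive variance. ∎

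The extra reward is paid for in entropy. The net cost in the regularised objective is bounded independently of the instance. The proof is in Appendix B.

**Proposition 5.** *For all $k,\mu,\eta,\lambda$ and $\theta\sim\rho$,*
$$\max v_\lambda-\mathbb E[v_\lambda(\theta)]=\lambda\,\mathbb E[\operatorname{KL}(\pi\,\|\,q)]\le\lambda s=\eta/2.$$
*The constant $1/2$ cannot be reduced.*

**Picking a winner.** A mean policy that is spread out may still be an average of nearly deterministic policies. To detect this, let $p=\mathbb E\|\pi\|^2=\mathbb P(A=A')$. Theorem 3 gives
$$p=\frac{e^s\chi}{D},\qquad\text{or equivalently}\qquad\frac p{1-p}=e^s\,\frac\chi{1-\chi}.\tag{3}$$
Noise multiplies the odds of drawing the same arm twice by exactly $e^s$.

**Theorem 6.** *Let $x=s-\log(1/\chi)$. In equilibrium:*

(a) *$\mathbb E[\max_a\pi_a]\le e^{x/2}$.*

(b) *$\mathbb E[\max_a\pi_a]\ge1-e^{-x}$.*

(c) *$\mathbb E\big[\|\pi\|^2(1-\|\pi\|^2)\big]\le2\chi^{1/8}$ for every $s$.*

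Parts (a) and (b) locate the transition to within a constant in $s$. With $k$ tied arms, the critical entropy weight is therefore asymptotic to $\eta/(2\log k)$. Part (c) says that the transition is abrupt. When $\chi$ is small, the policy is with high probability either diffuse or nearly deterministic, even at the critical value.

*Proof.* Since $D\ge\max(1,e^x)$, equation (3) gives $p\le e^x$ and $1-p=(1-\chi)/D\le e^{-x}$. Parts (a) and (b) follow from $\|\pi\|^2\le\max_a\pi_a\le\|\pi\|$ and Jensen's inequality.

For (c), condition on $A=A'=a$. By Theorem 3, $\pi_b\propto q_be^{y_b}$ with $y=2se_a+\sqrt sN$. Using $1-\pi_a\le\sqrt{(1-\pi_a)/\pi_a}$, independence and Jensen's inequality,
$$\mathbb E[1-\pi_a\mid A=A'=a]\le q_a^{-1/2}\,\mathbb E[e^{-y_a/2}]\Big(\sum_{b\ne a}q_b\mathbb E[e^{y_b}]\Big)^{1/2}\le q_a^{-1/2}e^{-5s/8}.$$
Given $A=A'$, the arm $A$ has law $(q_a^2/\chi)_a$, under which $\mathbb E[q_A^{-1/2}]\le\mathbb E[q_A^{-1}]^{1/2}=\chi^{-1/2}$. Also $1-\|\pi\|^2\le2(1-\pi_A)$ and $p\le\min(1,e^x)\le(e^s\chi)^{5/8}$. Therefore
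$$\mathbb E\big[\|\pi\|^2(1-\|\pi\|^2)\big]=\mathbb E\big[\mathbf 1_{A=A'}(1-\|\pi\|^2)\big]\le2p\,\chi^{-1/2}e^{-5s/8}\le2\chi^{1/8}.\qquad∎$$

**Remark 7.** Linearising the algorithm at $h$ would predict the equilibrium $\gamma$. For tied arms this is the random energy model of Derrida (1981), which condenses only at $s\approx2\log k$. The true threshold is half of that. It is the known point at which the diagonal terms start to dominate the second moment of Derrida's partition function.

## 4 Rate of convergence

Let $d(t)=\sup_S|\mathbb P(\theta_t\in S)-\rho(S)|$ and $\kappa=1-1/k$. In this section, $c$, $C$ and the constants in $O(\cdot)$ may depend on $k,\mu,\eta,\lambda$ and $\theta_0$.

**Theorem 8.** *For every deterministic $\theta_0\in\Theta$, as $t\to\infty$,*
$$\log d(t)=-\frac{k-1}k\cdot\frac\lambda\eta\,\log(t)^2+O\big(\log(t)\log\log(t)\big).$$

The exponential convergence of the noiseless algorithm is thus lost at every learning rate. The leading constant does not depend on the means. The obstruction is that an arm with probability much below $1/t$ hardly moves before time $t$, while $\rho$ gives such states a Gaussian tail probability.

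Define the Dirichlet form
$$\mathcal E(f)=\frac{\eta^2}2\sum_{a<b}\int\pi_a\pi_b(\partial_{ab}f)^2\,d\rho.$$
We need three lemmas. The first two are standard, the second being the weak Poincaré method of Röckner and Wang (2001).

**Lemma 9.** *Let $U$ be the unit ball around $\theta_0$. There is an $M<\infty$ such that, for all $t\ge1$ and measurable $S$,*
$$\mathbb P(\theta_t\in S)\le M\int_SP_{t+1}\mathbf 1_U\,d\rho\le M\rho(S).$$

*Proof.* By (F2), $P_t\mathbf 1_S(\theta_0)\le C\rho(U)^{-1}\int_UP_{t+1}\mathbf 1_S\,d\rho$. Detailed balance lets us exchange $S$ and $U$. ∎

**Lemma 10.** *Suppose that $\operatorname{Var}_\rho(f)\le\alpha\mathcal E(f)+\epsilon$ for all smooth $f:\Theta\to[0,1]$. If the initial law has density at most $M$ with respect to $\rho$, then $d(t)\le M(e^{-t/\alpha}+\epsilon)$.*

*Proof.* Let $f:\Theta\to[0,1]$ be measurable and $V(t)=\operatorname{Var}_\rho(P_tf)$. By (F1), $V'=-2\mathcal E(P_tf)\le-2(V-\epsilon)/\alpha$, so $V(t/2)\le e^{-t/\alpha}+\epsilon$. If $\phi$ is the initial density, then detailed balance gives
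$$\mathbb P(\theta_t\in S)-\rho(S)=M\operatorname{Cov}_\rho\big(P_{t/2}(\phi/M),P_{t/2}\mathbf 1_S\big).$$
Now apply Cauchy–Schwarz. ∎

The third lemma supplies the sharp constant. Bounding $F$ by its smallest eigenvalue would give $1/2$ in place of $\kappa$ in Theorem 8. We avoid this loss with a path argument in the style of Diaconis and Stroock (1991). The paths level the large logits before moving the small ones.

**Lemma 11.** *For $R\ge1$ and smooth $f:\Theta\to[0,1]$,*
$$\operatorname{Var}_\rho(f)\le CR^{2k}e^{R/\sqrt\kappa}\,\mathcal E(f)+\exp\Big(-\frac{R^2}{2s}+CR\Big).$$

*Proof.* Regard $f$, $\pi$ and the density of $\rho$ as functions of $y=\theta-h$.

**Step 1: A path to the centre.** Fix $y\in\Theta$ and label the arms so that $y_1\ge\dots\ge y_k$. Let $\bar y_j$ be the mean of the first $j$ coordinates, and obtain $y^{(j)}$ from $y$ by replacing those coordinates by $\bar y_j$. Then $y^{(1)}=y$, $y^{(k)}=0$ and
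$$u_j:=y^{(j)}-y^{(j+1)}=\frac{\bar y_j-y_{j+1}}{j+1}\sum_{a\le j}(e_a-e_{j+1}).\tag{4}$$
For $j<k$ and $\beta\in[0,1]$, let $z=z_j(\beta)=y^{(j+1)}+\beta u_j$. We claim that for all $a\le j$,
$$\pi_a(z)\pi_{j+1}(z)\ge q_{\min}^2e^{-\|y\|/\sqrt\kappa},\qquad\|z\|\le\|y\|,\qquad\rho(z)\ge e^{-2s}\rho(y).\tag{5}$$

The first $j$ coordinates of $z$ are all maximal, and they exceed $z_{j+1}$ by $\beta(\bar y_j-y_{j+1})$. So $\pi_a(z)\ge q_{\min}$ and $\pi_{j+1}(z)\ge q_{\min}e^{-(\bar y_j-y_{j+1})}$. By the ordering and Cauchy–Schwarz,
$$\bar y_j-y_{j+1}\le\frac1j\sum_{a\le j}y_a-\frac1{k-j}\sum_{a>j}y_a\le\sqrt{\frac k{j(k-j)}}\,\|y\|\le\frac{\|y\|}{\sqrt\kappa}.$$
This proves the first inequality in (5).

The vectors $u_1,\dots,u_{k-1}$ are orthogonal and sum to $y$. Hence $\langle z,y-z\rangle=\beta(1-\beta)\|u_j\|^2\ge0$, and so $\|y\|^2-\|z\|^2\ge\|y-z\|^2$. This gives the second inequality. Since $\log Z$ is 1-Lipschitz,
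$$\log\frac{\rho(y)}{\rho(z)}\le2\|y-z\|-\frac{\|y-z\|^2}{2s}\le2s,$$
which is the third.

**Step 2: Moving a cube along the path.** Tile $\Theta$ by translates of a cube $Q$ of side $1/R$ centred at $0$. At most $CR^{2k-2}$ tiles $y+Q$ meet the ball of radius $R$, and their centres satisfy $\|y\|\le R+\sqrt k$. Fix one such tile. For $x\in Q$, equation (4) and Cauchy–Schwarz give
$$(f(y+x)-f(x))^2\le CR^2\sum_{j<k}\sum_{a\le j}\int_0^1(\partial_{a,j+1}f)^2(z_j(\beta)+x)\,d\beta.$$
On the ball of radius $R+2\sqrt k$, the functions $\log\rho$ and $\log\pi_a$ are $CR$-Lipschitz. Translation by $x$ therefore changes $\rho$ and $\pi_a$ by bounded factors, and (5) yields
$$\rho(y+x)\le Ce^{R/\sqrt\kappa}\,(\pi_a\pi_{j+1}\rho)(z_j(\beta)+x).$$
Combining these bounds and integrating over $x$ for each fixed $\beta$,
$$\int_Q(f(y+x)-f(x))^2\rho(y+x)\,dx\le CR^2e^{R/\sqrt\kappa}\mathcal E(f).$$

**Step 3: Summing over the tiles.** Let $\bar f\in[0,1]$ be the Lebesgue average of $f$ on $Q$. The density $\rho$ is bounded, and $\rho F\succeq c\,\Pi$ on $Q$ uniformly in $R\ge1$. The Poincaré inequality for a cube therefore gives
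$$\int_Q(f(x)-\bar f)^2\rho(y+x)\,dx\le C\mathcal E(f).$$
Combining this with Step 2 and summing over the tiles,
$$\int_{\|y\|\le R}(f-\bar f)^2\,d\rho\le CR^{2k}e^{R/\sqrt\kappa}\mathcal E(f).$$
The rest of $\Theta$ contributes at most $\rho(\|y\|>R)$. By Theorem 3 this is at most $\mathbb P(2s+\sqrt s\|N\|>R)\le\exp(-R^2/(2s)+CR)$. ∎

*Proof of Theorem 8.* Note that $\kappa/(2s)=\kappa\lambda/\eta$, and let $t$ be large.

For the upper bound, take $R=\sqrt\kappa\,(\log t-(2k+3)\log\log t)$ in Lemma 11. The coefficient of $\mathcal E(f)$ is then at most $Ct/\log(t)^3$. By Lemma 9, the law at time one has density at most $M$. Lemma 10 gives
$$d(t+1)\le Me^{-c\log(t)^3}+M\exp\Big(-\frac\kappa{2s}\log(t)^2+O(\log(t)\log\log(t))\Big).$$

For the lower bound, let $\ell=1+\kappa\log(t\log(t)^2)$ and $S=\{\theta\in\Theta:\theta_k\le-\ell\}$. Whenever $\theta_k\le1-\ell$, some coordinate of $\theta$ is at least $-\theta_k/(k-1)$, so
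$$\pi_k\le e^{\theta_k/\kappa}\le\frac1{t\log(t)^2}.$$
By (1), the drift of the $k$th logit is at most $C\pi_k(1+\log(1/\pi_k))$, which is increasing in $\pi_k$. Its variance rate is at most $\eta^2\pi_k$.

Start the process anywhere in $S$. Stop it at time $t+1$ or when the $k$th logit reaches $1-\ell$, whichever is first. The accumulated drift is at most $C/\log t$ and the quadratic variation is at most $C/\log(t)^2$. By Doob's inequality, the level $1-\ell$ is reached with probability at most $C/\log(t)^2$.

The ball $U$ lies above that level, so $P_{t+1}\mathbf 1_U\le1/(2M)$ on $S$. Lemma 9 now shows that $\mathbb P(\theta_t\in S)\le\rho(S)/2$, and hence $d(t)\ge\rho(S)/2$. Since $Z\ge k$ on $\Theta$, we have $\rho(S)\ge c\gamma(S)$. Under $\gamma$, the $k$th logit is Gaussian with variance $s\kappa$. Therefore
$$\log d(t)\ge-\frac{\ell^2}{2s\kappa}-O(\ell)=-\frac\kappa{2s}\log(t)^2-O(\log(t)\log\log(t)).\qquad∎$$

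Theorem 8 does not track the dependence on $k$. From a Gaussian initialisation there is a fully explicit bound, proved in Appendix C.

**Proposition 12.** *Let $\theta_0\sim\gamma$, $\delta\in(0,1)$ and $\Lambda=2s+\log(4k/(\delta q_{\min}^2))$. Then $d(t)\le\delta$ whenever*
$$t\ge\frac{\Lambda\exp(8s+4\sqrt{2s\Lambda})}{\eta\lambda\,q_{\min}}.$$

For tied arms, this initialisation amounts to independent centred Gaussian logits of variance $s$. If $s=O(\log k)$ and $\delta$ is fixed, then the bound is $k^{O(1)}/(\eta\lambda)$. Both sides of the transition in Theorem 6 are then visible in polynomial time.

## 5 Discrete time

Lemma 1 rests on the fact that the weight $e^{\theta_a+\theta_b}$ of a pair does not change when that pair is updated. Algorithm 2 has the same property for steps of any size.

**Theorem 13.** *Suppose that $0<\eta\lambda<2$, and define $\gamma$ and $\rho$ using*
$$s=\frac\eta{\lambda(2-\eta\lambda)}.$$
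*Then Algorithm 2 is reversible with respect to $\rho$, and the law of $\theta_t$ converges to $\rho$ in total variation. In particular, Theorems 3 and 6, the formula for $\bar\pi$ and the bound $\mathbb E[\operatorname{KL}(\pi\|q)]\le s$ hold for its limit with this $s$.*

*Proof.* Let $K_{ab}$ be the transition kernel given $(A,A')=(a,b)$. It is the identity when $a=b$. Otherwise it fixes the component of $\theta$ orthogonal to $e_a-e_b$, and it updates $z=(\theta_a-h_a)-(\theta_b-h_b)$ by
$$z\mapsto(1-\eta\lambda)z+\sqrt2\,\eta\xi,\qquad\xi\sim\mathcal N(0,1).$$
This Gaussian autoregression is reversible for the centred Gaussian with variance $2\eta^2/(1-(1-\eta\lambda)^2)=2s$. Under $\gamma$, the variable $z$ has that law and is independent of the orthogonal component. So $\gamma(d\theta)K_{ab}(\theta,d\theta')$ is symmetric in $(\theta,\theta')$.

Started from $\rho$, two consecutive iterates have joint law proportional to
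$$\sum_{a,b}e^{\theta_a+\theta_b}\,\gamma(d\theta)K_{ab}(\theta,d\theta').$$
Each term is symmetric because $K_{ab}$ preserves $\theta_a+\theta_b$. This proves reversibility. Convergence is proved in Appendix D. ∎

The usual one-sample algorithm starts from $\theta_1=0$, draws $A_t\sim\pi_t$, observes $Y_t$ and sets
$$\theta_{t+1}=\theta_t+\eta Y_t(e_{A_t}-\pi_t)-\eta\lambda F(\theta_t)\theta_t.\tag{6}$$
It has the same equilibrium in the limit of weak signals. The proof is in Appendix E.

**Proposition 14.** *Fix $k$, $s>0$ and $h\in\Theta$, and run (6) with $\lambda=\eta/(2s)$ and $\mu=\lambda h$. For every bounded continuous $f$,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\Big|\frac1n\sum_{t=1}^n\mathbb E[f(\theta_t)]-\int f\,d\rho\Big|=0.$$

## 6 Discussion

**Reference policies.** Replacing the entropy bonus by the penalty $\lambda\operatorname{KL}(\pi\|\pi^{\rm ref})$ amounts to replacing $\mu$ by $\mu+\lambda\log\pi^{\rm ref}$. The equilibrium is then given by Theorem 3 with $q_a\propto\pi_a^{\rm ref}e^{\mu_a/\lambda}$. In particular, rewards that are pure noise move the mean policy from $\pi^{\rm ref}$ towards its normalised square.

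**Variances.** A common variance $\sigma^2$ multiplies $s$ by $\sigma^2$. With unequal variances, the noise covariance is in general not a multiple of $F$ and the proof of Lemma 1 breaks down. We have no formula for that case when $k>2$.

**Finite horizons.** Corollary 4 says that larger learning rates earn more in the long run. This does not conflict with the lower bound of Lattimore (2026a), which has $\lambda=0$ and concerns a transient. Nor does it improve finite-horizon regret bounds, since its $O(1)$ term may be very large. We have not proved a bound like Proposition 12 for the initialisation $\theta_0=0$, and that is the main question left open.

## A Technical facts

**(F1)** Consider a non-exploding diffusion with generator $m^{-1}\operatorname{div}(m\Gamma\nabla\,\cdot)$, where $m$ is smooth and positive and $\Gamma$ is smooth and positive definite. It has a smooth positive transition density satisfying detailed balance with respect to $m$. For bounded measurable $f$, the function $P_tf$ is smooth for $t>0$ and solves the backward equation. If $m$ is integrable, then
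$$\frac d{dt}\int(P_tf)^2m=-2\int\langle\nabla P_tf,\Gamma\nabla P_tf\rangle\,m.$$
These are the basic properties of the heat semigroup of a weighted manifold (Grigor'yan, 2009, Chapters 4, 7 and 8).

**(F2)** For a ball $U$ there is a $C$ such that every nonnegative solution of $\partial_tu=\mathcal Lu$ on $(0,\infty)\times\Theta$ satisfies $\sup_Uu(t,\cdot)\le C\inf_Uu(t+1,\cdot)$ for all $t\ge1$. This is the parabolic Harnack inequality (Evans, 2010, Section 7.1.4). The constant is uniform in $t$ by time homogeneity.

**(F3)** If $\gamma$ is Gaussian on $\Theta$ with covariance $s\Pi$, and $K\subset\Theta$ is convex, then
$$\inf_r\int_K(f-r)^2\,d\gamma\le s\int_K\|\nabla f\|^2\,d\gamma$$
for all smooth $f$ (Brascamp and Lieb, 1976).

**(F4)** An aperiodic, Lebesgue-irreducible Markov chain with stationary law $\rho$ converges to $\rho$ in total variation from $\rho$-almost every starting point (Roberts and Rosenthal, 2004, Theorem 4).

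**(F5)** A probability measure $\nu$ with $\int\mathcal Lf\,d\nu=0$ for all $f\in C_c^\infty(\Theta)$ is stationary for the diffusion. This is Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), combined with uniqueness for the SDE.

## B Proof of Proposition 5

The equality follows by substituting $\mu_a=\lambda\log q_a+\lambda\log Z(\mu/\lambda)$ into $v_\lambda$. Let $y=s(e_A+e_{A'})+\sqrt sN$ and $G(y)=\sum_aq_ae^{y_a}$. By Theorem 3 we may take $\pi_a=q_ae^{y_a}/G(y)$, and then
$$\mathbb E[\operatorname{KL}(\pi\|q)]=\mathbb E[\log(\pi_A/q_A)]=\mathbb E[y_A-\log G(y)].$$

**Case 1: $e^s\chi\le1$.** Summing over $(A,A')$ shows that $y$ has density $G^2/(e^sD)$ with respect to the law of $\sqrt sN$ on $\mathbb R^k$. The function $\psi(r)=\log\mathbb E[G(\sqrt sN)^r]$ is convex, so
$$\mathbb E[\log G(y)]=\psi'(2)\ge\psi(2)-\psi(1)=s/2+\log D.$$
We also have $\mathbb E[y_A]=s(1+p)$. By (3), $p\le1/(2-\chi)\le(1+\chi)/2$, and concavity of the logarithm gives $\log D\ge s\chi$. Hence
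$$\mathbb E[\operatorname{KL}(\pi\|q)]\le s/2+sp-\log D\le s.$$

**Case 2: $e^s\chi>1$.** The law of $(A,A')$ is a mixture of two components.

With weight $1/D$, the arms are independent with law $q$. On this component, $\log G(y)\ge\langle q,y\rangle$ bounds the mean of $\log(\pi_A/q_A)$ by $s(1+\chi)-2s\chi\le s$.

With the remaining weight, $A=A'$ has law $(q_a^2/\chi)_a$. On this component the mean is at most $\log\mathbb E[1/q_A]=\log(1/\chi)<s$.

**Sharpness.** Take $k$ tied arms and $s=\log k+\log\log k$. Since $H(\pi)\le\log2+(1-\max_a\pi_a)\log k$, Theorem 6(b) gives $\mathbb E[H(\pi)]\le1+\log2$. Therefore
$$\frac{\mathbb E[\operatorname{KL}(\pi\|q)]}s=\frac{\log k-\mathbb E[H(\pi)]}s\to1\qquad\text{as }k\to\infty.\qquad∎$$

## C Proof of Proposition 12

Let $y=\theta-h\in\Theta$, let $G$ be as in Appendix B, and put $J=\int G(y)^2\,d\gamma$. Then
$$d\rho=\frac{G^2}J\,d\gamma,\qquad\pi_a\pi_b\,d\rho=\frac{q_aq_be^{y_a+y_b}}J\,d\gamma.$$
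Jensen's inequality gives $J\le e^{2s}$, and $G\ge q_{\min}$ because $\max_ay_a\ge0$. So $d\gamma/d\rho\le M:=e^{2s}/q_{\min}^2$, and $\Lambda=\log(4kM/\delta)$.

Let $\ell=2s+\sqrt{2s\Lambda}$ and $K=\{\max_a|y_a|\le\ell\}$. Given $(A,A')$, each $y_a$ is Gaussian with mean in $[-2s,2s]$ and variance at most $s$. Hence
$$\rho(K^c)\le2ke^{-\Lambda}=\frac\delta{2M}.$$
On $K$ we have $G^2\le e^{2\ell}$ and $e^{y_a+y_b}\ge e^{-2\ell}$. For $u\in\Theta$,
$$\sum_{a<b}q_aq_b(u_a-u_b)^2=\sum_aq_a(u_a-\langle q,u\rangle)^2\ge q_{\min}\|u\|^2.$$
Combining these bounds with (F3),
$$\inf_r\int_K(f-r)^2\,d\rho\le\frac{se^{2\ell}}J\int_K\|\nabla f\|^2\,d\gamma\le\frac{2se^{4\ell}}{\eta^2q_{\min}}\,\mathcal E(f).$$
When $f$ takes values in $[0,1]$, so does the minimising $r$. Lemma 10 therefore applies with $\alpha=e^{4\ell}/(\eta\lambda q_{\min})$ and $\epsilon=\delta/(2M)$. For $t\ge\alpha\Lambda$ it gives $d(t)\le Me^{-\Lambda}+\delta/2\le\delta$. ∎

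## D Convergence in Theorem 13

From any state, drawing the pairs $(1,2),\dots,(1,k)$ in turn contributes an everywhere positive density on $\Theta$. The chain also stays in place with positive probability. So it is irreducible and aperiodic, and by (F4) it converges from any absolutely continuous initial law. It remains to show that, starting from $0$, the mass of the singular part of the law of $\theta_t$ tends to zero.

Join two arms if they were drawn together before round $t$, and let $\mathcal P_t$ be the partition into connected components. For a partition $\mathcal P$, let $\Theta_{\mathcal P}$ be the space of vectors that sum to zero on every block. For a fixed sequence of pairs, $\theta_t$ is an affine function of the reward noises. Each update adds the direction $e_A-e_{A'}$ to the range of this function, so the range is $\Theta_{\mathcal P_t}$. Hence, on $\{\mathcal P_t=\mathcal P\}$, the law of $\theta_t$ is absolutely continuous on $\Theta_{\mathcal P}$. It suffices to show that $\mathcal P_t$ almost surely ends with a single block.

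Suppose that $\mathcal P$ has at least two blocks. Consider the chain on $\Theta_{\mathcal P}$ that skips the update whenever the two arms lie in different blocks. The argument in Section 5 shows that this chain is reversible for the finite measure on $\Theta_{\mathcal P}$ with density $Z^2e^{-\|\theta-h\|^2/(2s)}$.

Fatou's lemma, applied to the stationary chain, shows that $\liminf_t\|\theta_t\|<\infty$ almost surely from almost every starting point. On bounded sets, the probability of drawing arms from different blocks is bounded below. By the conditional Borel–Cantelli lemma, such a pair is almost surely drawn. The modified chain agrees with Algorithm 2 until that happens, so $\mathcal P_t$ almost surely leaves $\mathcal P$. Partitions can merge only finitely often, which completes the proof. ∎

## E Proof of Proposition 14

Here $\eta\le1$, and constants do not depend on $\eta$. Condition on $\theta_t=\theta$ and let $\xi=\theta_{t+1}-\theta$. By (1) and (6), $\|\xi\|_\infty\le C\eta(1+|Y_t|)$ and, uniformly in $\theta$,
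$$\mathbb E[\xi]=\frac{\eta^2}{2s}F(\theta)(h-\theta),\qquad\mathbb E[\xi\xi^\top]=\eta^2F(\theta)+O(\eta^4),\qquad\mathbb E\big[\xi_a^2e^{k\|\xi\|_\infty}\big]\le C\eta^2\pi_a.$$
The last bound uses $\mathbb E[(\mathbf 1_{A_t=a}-\pi_a)^2]\le\pi_a$ and $\pi_a^2(\log\pi_a+H(\pi))^2\le C\pi_a$.

**Tightness.** We build on the potential $e^{-\theta_a}$ used by Lattimore (2026a). Let $V=\sum_ae^{-\theta_a}$. By Cauchy–Schwarz,
$$\xi^\top\nabla^2(V^k)\xi\le k^2V^{k-1}\sum_ae^{-\theta_a}\xi_a^2.$$
Between $\theta$ and $\theta+\xi$, the right side changes by a factor of at most $e^{k\|\xi\|_\infty}$. Since $e^{-\theta_a}\pi_a=1/Z$ and $\theta-h\in\Theta$, Taylor's theorem gives
$$\mathbb E[V(\theta+\xi)^k]-V(\theta)^k\le\frac{\eta^2k^2V^{k-1}}Z\Big(C-\frac{\langle\pi,\theta-h\rangle}{2s}\Big).$$
Now $\langle\pi,\theta\rangle=\log Z-H(\pi)\ge\|\theta\|/k-\log k$, so the bracket is negative outside a fixed compact set. Also $V^{k-1}\ge Z$, because $e^{\theta_a}=\prod_{b\ne a}e^{-\theta_b}$. The right side is therefore at most $\eta^2(C-c\|\theta\|)$ everywhere. Summing over time,
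$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\|\theta_t\|\le C.$$
Thus the time-averaged laws are tight, and their limit points $\nu_\eta$ are tight uniformly in $\eta$.

**Identifying the limit.** For $g\in C_c^\infty(\Theta)$, Taylor's theorem gives
$$\mathbb E[g(\theta+\xi)]-g(\theta)=\mathcal Lg(\theta)+O(\eta^3)$$
uniformly in $\theta$. Averaging over time shows that $\int\eta^{-2}\mathcal Lg\,d\nu_\eta=O(\eta)$. The operator $\eta^{-2}\mathcal L$ depends only on $k$, $s$ and $h$. By (F5), every limit point of $\nu_\eta$ as $\eta\to0$ is stationary for the diffusion. By Theorem 8, it equals $\rho$. ∎
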